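\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\MP}{\mathsf{MP}}
\DeclareMathOperator{\Ent}{\mathsf{Ent}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Optimal transition paths: a short proof]{A short proof of the optimal control formula for transition paths of Markov jump processes}
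\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gao, Liu and Tse showed that the cheapest way, in relative entropy, to force a Markov jump process to reach one set before another is the Doob transform by the committor function. We give an elementary proof for bounded jump rates on a Polish space, and for every initial law of finite relative entropy under which the committor is almost surely positive. The transformed rates apply up to the hitting time, and the reference rates apply afterwards.

The process is written as a discrete-time chain run by a Poisson clock. The optimal change of measure acts on the chain alone, so Bayes' rule gives the new rates. No truncation, compactness, localization or Girsanov theorem is used, and the exponential moment assumption on the hitting time is removed.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

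A metastable system seldom passes from one long-lived set of states $A$ to another set $B$, so direct simulation produces few such passages. Transition path theory \cite{EV,MSV} describes them through the \emph{committor function}, the probability of reaching $B$ before $A$. For Markov jump processes, Gao, Liu and Tse \cite{GLT} proved that this function also solves a control problem: the least costly way to force the transition is to multiply the jump rates by ratios of committor values.

These ratios may be unbounded, and \cite{GLT} treats the control as singular. The terminal cost is truncated, a Girsanov theorem is applied to the truncated problem, and the truncation is removed by $\Gamma$-convergence and weak compactness. The martingale problem is then recovered by localization, using an exponential moment of the hitting time.

One observation replaces these steps. Which set is reached first depends on the order in which states are visited, and not on the times of the visits. Conditioning on that event therefore leaves the clock of the process unchanged, and what remains is a computation in discrete time.

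\subsubsection*{From the control problem to the main result}

Let $\varGamma$ be a Polish space, and let $X$ be the canonical process on the Skorokhod space $\Omega=D(\bR^+;\varGamma)$. For $\sfQ\in\sP(\Omega)$, write $\sfQ_0$ for the law of $X_0$. The relative entropy is $\Ent(\sfQ\,|\,\sfR)=\sfE_\sfQ[\log(\ud\sfQ/\ud\sfR)]$ if $\sfQ\ll\sfR$, and $+\infty$ otherwise. Given a reference measure $\sfR=\int\sfR^x\,\sfR_0(\ud x)$, disintegrated along $X_0$, and a measurable cost $F:\Omega\to[0,+\infty]$, consider
\begin{equation}\label{eq:oc}
\gamma(\mu)\coloneqq\inf\bigl\{\sE(\sfQ):\sfQ\in\sP(\Omega),\ \sfQ_0=\mu\bigr\},\qquad
\sE(\sfQ)\coloneqq\sfE_\sfQ[F]+\Ent(\sfQ\,|\,\sfR).\tag{{\sf OC}}
\end{equation}
The problem studied in \cite{GLT} is the case $F=f(X_\tau)$, with $\tau$ a stopping time. Their existence result \cite[Theorem~1.1]{GLT} is contained in the following form of the classical Gibbs variational principle.

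\begin{theorem}\label{thm:gibbs}
Let $\mu\in\sP(\varGamma)$ satisfy $\Ent(\mu\,|\,\sfR_0)<+\infty$, and set $g(x)\coloneqq\sfE_{\sfR^x}[e^{-F}]$. If $g>0$ $\mu$-almost everywhere, then $\sfP\coloneqq\int g(x)^{-1}e^{-F}\,\sfR^x\,\mu(\ud x)$ has initial law $\mu$, and
\begin{equation}\label{eq:gap}
\sE(\sfQ)=\Ent(\sfQ\,|\,\sfP)+\Ent(\mu\,|\,\sfR_0)-\int_\varGamma\log g\,\ud\mu\qquad\text{whenever }\sfQ_0=\mu.
\end{equation}
Thus $\sfP$ minimizes \eqref{eq:oc}, and it is the only minimizer if $\gamma(\mu)<+\infty$. If instead $\mu(g=0)>0$, then every $\sfQ$ with $\sfQ_0=\mu$ has infinite cost, and is trivially a minimizer.
\end{theorem}

For the transition path problem, $\sfR^x$ is the law of the Markov jump process started at $x$ whose rate is a Borel kernel $L$ with
\begin{equation}\label{eq:L}
L(x,\{x\})=0,\qquad c_L\coloneqq\sup_{x\in\varGamma}L(x,\varGamma)<+\infty.
\end{equation}
Its L\'evy kernel is $\overline L_\sfR(\ud t\,\ud y)\coloneqq L(X_{t^-},\ud y)\,\ud t$. Fix disjoint Borel sets $A,B\subset\varGamma$, and put
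\[
\tau\coloneqq\inf\{t\ge0:X_t\in A\cup B\},\qquad h(x)\coloneqq\sfR^x(\tau<\infty,\ X_\tau\in B).
\]
The terminal cost $f_{AB}$ equals $+\infty$ on $A$ and $0$ on $B$. On $\{\tau=\infty\}$ we let $X_\tau$ be a cemetery point, at which $f_{AB}=+\infty$ and $h=0$. Finally, define
\begin{equation}\label{eq:LAB}
\overline L_{AB}(\ud t\,\ud y)\coloneqq\one_{[0,\tau)}(t)\,\frac{h(y)}{h(X_{t^-})}\,L(X_{t^-},\ud y)\,\ud t.
\end{equation}
The ratio is read as $1$ where its denominator vanishes; the optimal process never visits such states. The martingale problem $\MP$ is recalled in Definition~\ref{def:mp}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:L} and let $F=f_{AB}(X_\tau)$. Let $\mu\in\sP(\varGamma)$ satisfy $\Ent(\mu\,|\,\sfR_0)<+\infty$ and $h>0$ $\mu$-almost everywhere. Then the following hold.
\begin{enumerate}[(i)]
\item Problem \eqref{eq:oc} has the minimizer and the value
\[
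\sfP_{AB}=\int_\varGamma\frac{h(X_\tau)}{h(x)}\,\sfR^x\,\mu(\ud x),\qquad
\gamma(\mu)=\Ent(\mu\,|\,\sfR_0)-\int_\varGamma\log h\,\ud\mu.
\]
The minimizer is unique if the value is finite. Under $\sfP_{AB}$, almost surely $X_\tau\in B$, and the conditional law of the path given $(X_0,X_\tau)$ is the same as under $\sfR$.
\item The law of the stopped path $X_{\cdot\wedge\tau}$ under $\sfP_{AB}$ solves $\MP(\overline L_{AB},\mu)$. The measure $\sfP_{AB}$ itself solves $\MP(\overline L_{AB}+\one_{[\tau,\infty)}\overline L_\sfR,\,\mu)$.
\item The control preserves the total jump rate: if $x\notin A\cup B$ and $h(x)>0$, then
\[
\int_\varGamma\frac{h(y)}{h(x)}\,L(x,\ud y)=L(x,\varGamma)\le c_L.
\]
\end{enumerate}
\end{theorem}

This is the main result of \cite{GLT} (Theorem~1.2 there, with pointwise version Theorem~4.2), without the hypothesis $\int\sfE_{\sfR^x}[e^\tau]\,\mu(\ud x)<+\infty$ and without any recurrence assumption. In \cite{GLT} the committor is the solution, assumed unique, of a boundary value problem. Our $h$ solves that problem (Section~\ref{sec:committor}), so the two functions agree.

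Our wording corrects the statement in \cite{GLT} at two points. First, $h>0$ must hold $\mu$-almost everywhere for the formula for $\sfP_{AB}$ to make sense, and the condition $\operatorname{supp}\mu\subset A^c$ used there does not ensure this. If positivity fails, Theorem~\ref{thm:gibbs} shows that the value formula still holds, with both sides infinite. Second, the kernel \eqref{eq:LAB} vanishes after $\tau$, so it describes the stopped path; the unstopped path resumes the reference dynamics. Remark~\ref{rem:example} shows that both corrections are necessary.

\subsubsection*{Comparison to other work}

The ingredients of the proof are classical. The Gibbs principle is \cite[Proposition~1.4.2]{DE}; see \cite{Raginsky} for a prescribed initial law, \cite{BK} for its use in control, and \cite{GLLL,Hou} for transition paths of diffusions. The verification for truncated costs in \cite[Proposition~4.1]{GLT} is also an argument of this kind. Conditioning by a harmonic function is due to Doob \cite{Doob}. Its control interpretation appears in \cite{Sheu} for jump processes and in \cite{Todorov} for discrete-time chains, and \cite[Proposition~1]{CV} gives the rates of the transition path process for reversible chains on countable spaces. That a harmonic transform preserves holding times is folklore for countable chains. The Poisson clock is Jensen's uniformization \cite{Jensen}, which is used to sample conditioned chains in \cite{HS} and is applied to harmonic functions in \cite[Section~4.2]{SLM}. Lemma~\ref{lem:clock} is an elementary case of Jacod's computation of compensators \cite{Jacod}.

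General results on transformed generators \cite{PR,Leonard,BOR} rest on stochastic calculus. The shortest route to Theorem~\ref{thm:main} that we know through existing results combines the Gibbs principle with the Girsanov theorem for random measures \cite[Theorem~III.3.17]{JS}. It needs the continuous-time density martingale and the theory of predictable projections behind that theorem. Here these are replaced by Bayes' rule for a sequence and the law of the arrival times of a Poisson process. Our contribution is this reduction and the weaker hypotheses it allows.

\subsubsection*{Outline}

Section~\ref{sec:prelim} introduces the clock and the committor. Sections~\ref{sec:oc} and~\ref{sec:tpt} prove Theorems~\ref{thm:gibbs} and~\ref{thm:main}, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Jump processes run by a Poisson clock}

A \emph{step path} has finitely many jumps in each bounded interval and is constant between them. The law of a jump process with bounded rates is carried by step paths, and so is every competitor of finite cost. On these paths $\tau$ and $X_\tau$ are measurable.

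Given a path measure, we use the completed right-continuous canonical filtration. A \emph{L\'evy kernel} is a random measure $\overline L(\ud t\,\ud y)=\ell_t(\ud y)\,\ud t$ with $\ell$ predictable. Replacing $[0,\tau)$ by $(0,\tau]$ does not change \eqref{eq:LAB}, so the measures in Theorem~\ref{thm:main} are of this form. The next definition follows \cite[Definition~2.1]{GLT}.

\begin{definition}\label{def:mp}
A measure $\sfP\in\sP(\Omega)$ solves $\MP(\overline L,\mu)$ if $\sfP_0=\mu$ and, for every bounded Borel function $\varphi$ on $\bR^+\times\varGamma\times\varGamma$, the process
\[
M_t\coloneqq\sum_{0<s\le t,\ X_s\ne X_{s^-}}\varphi_s(X_{s^-},X_s)-\iint_{(0,t]\times\varGamma}\varphi_s(X_{s^-},y)\,\overline L(\ud s\,\ud y)
\]
is a $\sfP$-martingale.
\end{definition}

Let $Y=(Y_n)_{n\ge0}$ be a random sequence in $\varGamma$, with $\sY_n\coloneqq\sigma(Y_0,\dots,Y_n)$. Let $N$ be a Poisson process of rate $c>0$, independent of $Y$. We also write $X$ for the random path $X_t=Y_{N_t}$, and evaluate functions on $\Omega$ along it.

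\begin{lemma}\label{lem:clock}
Let $\mu$ be the law of $Y_0$, and let $K_n(\ud y)$ be a conditional law of $Y_{n+1}$ given $\sY_n$. If a L\'evy kernel $\overline L$ satisfies, almost surely,
\[
\overline L(\ud t\,\ud y)=c\,\one_{\{y\ne X_t\}}\,K_{N_t}(\ud y)\,\ud t,
\]
then the law of $X$ solves $\MP(\overline L,\mu)$.
\end{lemma}

\begin{proof}
The values $\varphi_s(x,x)$ do not affect $M$, so we take them to be zero. The bound $|M_t|\le\|\varphi\|_\infty(N_t+ct)$ gives integrability, and the same bound for $|\varphi|$ justifies the use of Fubini's theorem below.

Fix $r<t$. We show that $\bE[\one_E(M_t-M_r)]=0$ for $E\in\sigma(X_s:s\le r)$. On $\{N_r=m\}$, the path up to time $r$ is determined by $(N_s)_{s\le r}$ and $Y_0,\dots,Y_m$. By splitting over $m$ and using the monotone class theorem, it suffices to treat $E=E'\cap E''$, where
\[
E'\in\sigma(N_s:s\le r),\qquad E'\subset\{N_r=m\},\qquad E''\in\sY_m.
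\]
Let $S_n$ be the time at which $N$ moves from $n$ to $n+1$. For $n\ge m$ and $s>r$,
\[
\bP(E',\,S_n\in\ud s)=\bP(E')\,c\,e^{-c(s-r)}\frac{(c(s-r))^{n-m}}{(n-m)!}\,\ud s=c\,\bP(E',\,N_s=n)\,\ud s.
\]
Using the independence of $N$ and $Y$, then conditioning on $\sY_n$, and then independence again,
\begin{align*}
\bE\Bigl[\one_E\sum_{r<s\le t}\varphi_s(X_{s^-},X_s)\Bigr]
&=\sum_{n\ge m}\int_r^t c\,\bP(E',\,N_s=n)\;\bE\bigl[\one_{E''}\,\varphi_s(Y_n,Y_{n+1})\bigr]\,\ud s\\
&=\sum_{n\ge m}\int_r^t c\,\bP(E',\,N_s=n)\;\bE\Bigl[\one_{E''}\int_\varGamma\varphi_s(Y_n,y)\,K_n(\ud y)\Bigr]\,\ud s\\
&=\bE\Bigl[\one_E\int_r^t\!\int_\varGamma\varphi_s(X_s,y)\,c\,K_{N_s}(\ud y)\,\ud s\Bigr].
\end{align*}
Since $X_s=X_{s^-}$ for almost every $s$, this is the claim. As $M$ is right-continuous, applying the claim at times $r'\downarrow r$ and using dominated convergence extends it to the completed right-continuous filtration.
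\end{proof}

We now recall the standard construction of the reference process \cite[Section~4.2]{EK}. Fix $c>c_L$ and define the Markov kernel
\begin{equation}\label{eq:K}
K(x,\ud y)\coloneqq c^{-1}L(x,\ud y)+\bigl(1-c^{-1}L(x,\varGamma)\bigr)\,\delta_x(\ud y).
\end{equation}
Under $\bP^x$, let $Y$ be the Markov chain with kernel $K$ started at $x$, and let $N$ be an independent Poisson process of rate $c$. Then $\sfR^x$ is the law of $X_t=Y_{N_t}$. Since $cK=L$ off the diagonal, Lemma~\ref{lem:clock} confirms that this law has L\'evy kernel $\overline L_\sfR$, which is the property that specifies the reference measure in \cite[Section~2.1]{GLT}.

\subsection{The committor function}\label{sec:committor}

Put
\[
\nu\coloneqq\inf\{n\ge0:Y_n\in A\cup B\},\qquad G\coloneqq\{\nu<\infty,\ Y_\nu\in B\}.
\]
The clock visits every nonnegative integer in order. Therefore
\begin{equation}\label{eq:order}
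\{t<\tau\}=\{N_t<\nu\},\qquad\{X_\tau\in B\}=G.
\end{equation}
So $h(x)=\bP^x(G)$ is a Borel function, $h=\one_B$ on $A\cup B$, and
\begin{equation}\label{eq:indicator}
e^{-f_{AB}(X_\tau)}=h(X_\tau)=\one_G.
\end{equation}
On $\{\nu\le n\}$ we have $\one_G=h(Y_\nu)$. On $\{\nu>n\}$, the event $G$ occurs exactly when it occurs for the shifted chain $(Y_{n+k})_{k\ge0}$. The Markov property thus gives
\begin{equation}\label{eq:cond}
\bP^x(G\,|\,\sY_n)=h(Y_{n\wedge\nu}).
\end{equation}
For $x\notin A\cup B$, taking expectations with $n=1$ yields $h(x)=\int h(y)\,K(x,\ud y)$. By \eqref{eq:K}, this says that $h$ solves
\begin{equation}\label{eq:bvp}
\int_\varGamma\bigl(h(y)-h(x)\bigr)\,L(x,\ud y)=0\quad\text{for }x\notin A\cup B,\qquad h=\one_B\quad\text{on }A\cup B.\tag{{\sf BVP}}
\end{equation}

\section{The Stochastic Optimal Control Problem}\label{sec:oc}

The cost of any competitor can be computed directly, so no minimizing sequence is needed.

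\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Let $\sfQ_0=\mu$. By the definition of $g$, we have $F=+\infty$ $\sfR$-almost surely on $\{g(X_0)=0\}$. Hence, if $\mu(g=0)>0$, either $\sfQ\not\ll\sfR$ or $\sfQ(F=+\infty)>0$. In both cases $\sE(\sfQ)=+\infty$.

Now suppose $g>0$ $\mu$-almost everywhere, and put $\rho\coloneqq\ud\mu/\ud\sfR_0$. Each $g(x)^{-1}e^{-F}\sfR^x$ with $g(x)>0$ is a probability measure on paths starting at $x$. So $\sfP_0=\mu$, and
\begin{equation}\label{eq:density}
\frac{\ud\sfP}{\ud\sfR}=\frac{\rho(X_0)}{g(X_0)}\,e^{-F},
\end{equation}
read as $0$ where $g(X_0)=0$. Both $\rho(X_0)$ and $g(X_0)$ are positive and finite $\sfQ$-almost surely. Consequently, $\sfQ\ll\sfP$ if and only if $\sfQ\ll\sfR$ and $\sfQ(F=+\infty)=0$. If these conditions fail, both sides of \eqref{eq:gap} are infinite, because its last two terms are nonnegative. If they hold, then $\sfQ$-almost surely
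\[
F+\log\frac{\ud\sfQ}{\ud\sfR}=\log\frac{\ud\sfQ}{\ud\sfP}+\log\rho(X_0)+\bigl(-\log g(X_0)\bigr).
\]
Each of the five terms has a $\sfQ$-integrable negative part, since $F\ge0$, $g\le1$ and $s\log s\ge-1/e$. Integrating term by term gives \eqref{eq:gap}. The remaining assertions follow because $\Ent(\sfQ\,|\,\sfP)\ge0$, with equality only for $\sfQ=\sfP$.
\end{proof}

\section{Application to Transition Paths: The Optimal Rates}\label{sec:tpt}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the minimizer and the total rate.}
By \eqref{eq:indicator}, $e^{-F}=h(X_\tau)$ and $g=h$. Theorem~\ref{thm:gibbs} gives the minimizer, the value and the uniqueness in (i). The density \eqref{eq:density} vanishes unless $X_\tau\in B$, and it is a function of $(X_0,X_\tau)$, so it does not change conditional laws given this pair. This proves (i). Dividing \eqref{eq:bvp} by $h(x)$ proves (iii).

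\smallskip
\emph{Step 2: conditioning the chain.}
Let $\bP\coloneqq\int\bP^x\,\mu(\ud x)$ and
\[
\widetilde\bP\coloneqq\frac{\one_G}{h(Y_0)}\,\bP.
\]
By \eqref{eq:indicator}, the law of $X$ under $\widetilde\bP$ is $\sfP_{AB}$. The density depends on $Y$ alone. Hence, under $\widetilde\bP$, the process $N$ is still a Poisson process of rate $c$ independent of $Y$.

By \eqref{eq:cond}, the density on $\sY_n$ is $Z_n=h(Y_{n\wedge\nu})/h(Y_0)$. Like any density, it is positive $\widetilde\bP$-almost surely. For bounded Borel $\psi$, Bayes' rule reads
\[
\widetilde\bE\bigl[\psi(Y_{n+1})\,\big|\,\sY_n\bigr]=Z_n^{-1}\,\bE\bigl[Z_{n+1}\,\psi(Y_{n+1})\,\big|\,\sY_n\bigr].
\]
The ratio $Z_{n+1}/Z_n$ equals $h(Y_{n+1})/h(Y_n)$ if $n<\nu$, and $1$ otherwise. So the conditional law of $Y_{n+1}$ given $\sY_n$ under $\widetilde\bP$ is
\begin{equation}\label{eq:Kn}
K_n(\ud y)=\Bigl(\one_{\{n<\nu\}}\frac{h(y)}{h(Y_n)}+\one_{\{n\ge\nu\}}\Bigr)K(Y_n,\ud y).
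\end{equation}

\smallskip
\emph{Step 3: running the clock.}
Since $cK=L$ off the diagonal, \eqref{eq:order} and \eqref{eq:Kn} give
\[
c\,\one_{\{y\ne X_t\}}\,K_{N_t}(\ud y)\,\ud t=\overline L_{AB}(\ud t\,\ud y)+\one_{[\tau,\infty)}(t)\,\overline L_\sfR(\ud t\,\ud y).
\]
Lemma~\ref{lem:clock}, applied under $\widetilde\bP$, proves the assertion in (ii) about $\sfP_{AB}$.

The stopped path $X_{t\wedge\tau}=Y_{N_t\wedge\nu}$ has the same hitting time $\tau$, and it is the sequence $(Y_{n\wedge\nu})$ run by the same clock. This sequence has the step law \eqref{eq:Kn} for $n<\nu$ and stays put afterwards. A second application of Lemma~\ref{lem:clock} therefore gives the kernel $\overline L_{AB}$.
\end{proof}

\begin{remark}[A fixed starting point]
Take $\sfR_0=\mu=\delta_x$ with $h(x)>0$. Every measure of finite cost is absolutely continuous with respect to $\sfR^x$, and so starts at $x$. Thus $\sfR^x(\,\cdot\,|\,X_\tau\in B)$ is the unique minimizer over all of $\sP(\Omega)$, the value is $-\log h(x)$, and the dynamics are those in (ii). This is the pointwise statement \cite[Theorem~4.2]{GLT}.
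\end{remark}

\begin{remark}[The two corrections are necessary]\label{rem:example}
Let $\varGamma=\{0,1,2,3\}$, with jumps to each neighbor at rate $2$. Take $\sfR_0$ uniform, $A=\{1\}$ and $B=\{3\}$. Then $h(0)=0$ and $h(2)=1/2$. From $0$ and from $2$, the time $\tau$ is exponential with rate $2$ and $4$ respectively, so both $\mu=\delta_0$ and $\mu=\delta_2$ satisfy the hypotheses of \cite[Theorem~1.2]{GLT}.

For $\mu=\delta_0$, the formula for $\sfP_{AB}$ reads $0/0$. For $\mu=\delta_2$, the unique minimizer is absolutely continuous with respect to $\sfR$, so it jumps infinitely often. If it solved $\MP(\overline L_{AB},\mu)$, then taking $\varphi=1$ would show that its expected number of jumps is $4\,\sfE_{\sfP_{AB}}[\tau]=1$. Hence the kernel $\overline L_{AB}$ can only refer to the stopped path.
\end{remark}

\section{Conclusion and Further Discussion}\label{sec:end}

For bounded rates, the optimal control changes where the process jumps and leaves its total jump rate at each state unchanged. The ratios $h(y)/h(x)$ may be unbounded, but the controlled kernel has mass at most $c_L$. This is why no localization or moment condition is needed. Removing that condition enlarges the scope of the theorem even on finite spaces: if the rate $2$ in Remark~\ref{rem:example} is replaced by $1/4$, then $\sfE_{\sfR^2}[e^\tau]=+\infty$, while the committor and the value are unchanged.

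The proof uses the bound on $L$ to run all states by a single clock. Unbounded rates, which are also outside the setting of \cite{GLT}, are not treated here.

\end{document}
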